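\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{When Do Extra Observations Harm a Gaussian Cox Process?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether Bayesian inference on a Poisson process can be damaged by observing more of it. An $\alpha$-H\"older rate function on $[0,1]^d$ is observed in $m$ complete realisations and $n-m$ partial ones. We give three answers. Firstly, for the Sigmoidal and Quadratic Gaussian Cox Processes with a random length scale, the worst-case contraction rate is $\min\{1,(n^{d/(2\alpha+d)}/m)^{1/2}\}$, up to factors $n^{o(1)}$. The partial realisations can therefore turn a nearly minimax posterior into an inconsistent one. Secondly, for $\alpha\le1$ we exhibit Gaussian Cox processes, with sigmoidal, quadratic or exponential link, that contract at every point at a rate set by the data collected near that point. The bound holds for finite samples and every pattern of observation. It follows from a new inequality for totally positive priors, which needs no sieves and no Kullback--Leibler neighbourhoods. Finally, we construct a single non-Gaussian prior that attains the rate $m^{-\alpha/(2\alpha+d)}n^{o(1)}$ for every $\alpha>0$ and every pattern of observation. The damage is thus not a necessary cost of adaptation.
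\end{abstract}

\section{Introduction}

A Gaussian Cox process (GCP) puts a prior on the rate function $\lambda$ of a Poisson process by passing a Gaussian process (GP) through a non-negative link. The usual links give the Sigmoidal GCP (SGCP) of \citet{Adams}, the Quadratic GCP (QGCP) of \citet{Lloyd} and the Log-Gaussian Cox process (LGCP) of \citet{Moller}. \citet{GL} study the first two when each of $n$ realisations is thinned by a known filtering function, as happens when survey effort varies over a region. They measure error in a distance weighted by the filters, which gives little weight to places that are rarely observed.

We ask what happens in those places. Suppose that $m$ realisations cover the whole region and the other $n-m$ cover only part of it. An analyst who discards the partial realisations can estimate a positive $\alpha$-H\"older rate $\lambda_0$ to accuracy $m^{-\alpha/(2\alpha+d)}$. Does an analyst who keeps them do at least as well? That is, does the posterior given all the data $X$ satisfy
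\begin{equation}\label{eq:question}
\E_{\lambda_0}\Pi\big(\|\sqrt\lambda-\sqrt{\lambda_0}\|_2>\epsilon\mid X\big)\to0
\quad\text{with}\quad \epsilon\approx m^{-\alpha/(2\alpha+d)},
\end{equation}
whatever the other filters may be? Extra data cannot increase a Bayes risk, but no such principle applies at a fixed $\lambda_0$. We answer the question by
\begin{enumerate}
\item Showing that \eqref{eq:question} fails for both models of \citet{GL}, and finding the exponent that replaces it,
\item Identifying GCPs that satisfy \eqref{eq:question}, and a local version of it, with constants free of $n$ and of the filters, and
\item Constructing one prior that satisfies \eqref{eq:question}, up to a factor $n^{o(1)}$, for all $\alpha$ at once.
\end{enumerate}

The failure comes from the shared length scale. The well observed region selects a short one, and the remaining data are then too sparse to fix the function at that resolution. This matters in experimental design, where effort is often concentrated on a few promising locations.

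The difficulty in the positive results is that the usual contraction argument pays for fitting all of the data. That cost grows as a power of $n$, and can exceed all the information in the $m$ complete realisations. Our two arguments avoid paying it. One compares $\lambda_0$ with random rate functions lying above or below it. The other moves each poorly fitting function towards $\lambda_0$ while keeping its fine detail.

We review earlier work below. Section \ref{sec:model} defines the models, Section \ref{sec:results} states and proves the theorems, and Section \ref{sec:conc} discusses what remains open. The lemmas are proved in the appendices.

\subsection{Related Literature}

Contraction rates for the SGCP with identically distributed data are due to \citet{KvZ}, who build on the GP results of \citet{vdVvZ}. \citet{GL} introduce filtering, using the theory of \citet{GvdV}, and theirs is the closest work to ours. In stronger losses, \citet{Castillo} obtains uniform rates for log-density and histogram priors, \citet{GKR} obtain pointwise rates for covariate-driven intensities under P\'olya tree priors, and \citet{DFG} obtain Sobolev rates for Poisson intensities. These results do not address arbitrarily uneven observation.

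Outside the Bayesian setting, \citet{SHZ} show that Lipschitz least squares regression attains a local rate determined by the design. Theorem \ref{thm:safe} is a posterior counterpart of their result. \citet{KO} show that the squared exponential kernel can be overconfident where data are lacking. The failure in Theorem \ref{thm:harm} is of the opposite kind, since there the posterior is too diffuse.

Several of our tools are classical. We use the correlation inequality of \citet{FKG} in the form given by \citet{KR80}, and the link between total positivity and monotone updating appears already in \citet{Whitt}. Bounding posterior mass through a test averaged over the prior goes back to \citet{Schwartz}; see also \citet{Kleijn}. Penalising description length follows \citet{BC}. To our knowledge, the one-sided prior mass condition of Theorem \ref{thm:general} and the prior of Theorem \ref{thm:adapt} are new.

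\section{Model}\label{sec:model}

\subsection{Likelihood}

Let $S=[0,1]^d$. We observe independent Poisson processes with rates $\gamma_1\lambda_0,\dots,\gamma_n\lambda_0$. The filters $\gamma_i:S\to[0,1]$ are known, deterministic and measurable, and may change with $n$. We call $w=\sum_i\gamma_i$ the \emph{exposure} and write $w(B)=\int_Bw$. The superposition $X$ of the observations is sufficient. It is a Poisson process with rate $w\lambda_0$, and the likelihood is proportional to
\[
\mathcal L(\lambda)=\prod_{y\in X}\lambda(y)\,\exp\Big(-\int_Sw\lambda\Big).
\]
With $H_w^2(\lambda,\lambda_0)=\int w(\sqrt\lambda-\sqrt{\lambda_0})^2$, for positive $\lambda_0$ we have
\begin{equation}\label{eq:affinity}
\E_{\lambda_0}\frac{\mathcal L(\lambda)}{\mathcal L(\lambda_0)}=1,\qquad
\E_{\lambda_0}\sqrt{\frac{\mathcal L(\lambda)}{\mathcal L(\lambda_0)}}=e^{-H_w^2(\lambda,\lambda_0)/2}.
\end{equation}
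Our lower bound uses only the filters
\begin{equation}\label{eq:half}
\gamma_1=\dots=\gamma_m=1,\qquad \gamma_{m+1}=\dots=\gamma_n=\one_A,\qquad A=\{x\in S:x_1\le1/2\}.
\end{equation}

\subsection{Prior Models}

A GCP sets $\lambda=\psi(g)$ for a centred GP $g$. The link is $\psi(t)=\lambda^*\sigma(t)=\lambda^*/(1+e^{-t})$ for the SGCP, $\psi(t)=t^2$ for the QGCP, and $\psi(t)=e^t$ for the LGCP.

The \emph{hierarchical} SGCP and QGCP are the main examples of \citet{GL}. Given $l$, the process $g$ has covariance $\exp(-l^2|x-y|^2)$, and $l^d$ has a Gamma prior. In the SGCP, $\lambda^*$ has an independent Gamma prior.

We also consider two GPs without hyperparameters. Each comes with a family of \emph{cells} $B_j(x)$, for $x\in S$ and $j\ge0$.
\begin{itemize}
\item The \emph{Mat\'ern process}, for $d=1$ and $0<\alpha\le1/2$, has spectral density proportional to $(1+\xi^2)^{-\alpha-1/2}$. Its cells are $B_j(x)=S\cap[x-2^{-j},x+2^{-j}]$.
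\item The \emph{dyadic process}, for any $d$ and $0<\alpha\le1$, is
\[
g=\sum_{j\ge0}2^{-j\alpha}\sum_{Q\in\mathcal D_j}\xi_Q\one_Q .
\]
Here $\mathcal D_j$ partitions $S$ into dyadic cubes of side $2^{-j}$, and the $\xi_Q$ are independent standard normal variables. This is a multiscale tree model in the sense of \citet{Chou}. The cell $B_j(x)$ is the cube of $\mathcal D_j$ containing $x$.
\end{itemize}
When these two processes are used with the sigmoidal link, $\lambda^*$ is a fixed constant.

\subsection{Additional Notation}

We write $\mathcal C^\alpha$ for the H\"older space on $S$, $\osc_Bf=\sup_Bf-\inf_Bf$, and $\HH$ for the reproducing kernel Hilbert space of $g$. Positive constants $c,C$ may change from line to line and never depend on $n$ or the filters. A sequence of events is \emph{negligible} if its expected posterior mass under $\lambda_0$ tends to zero as $n\to\infty$. We use the Kolmogorov--Tikhomirov bound: for $\epsilon\le R$, the ball of radius $R$ in $\mathcal C^\alpha$ has a uniform $\epsilon$-net of log-cardinality at most $C(R/\epsilon)^{d/\alpha}$.

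\section{Posterior Contraction Results}\label{sec:results}

Theorem \ref{thm:harm} measures the harm done to the hierarchical models. Theorems \ref{thm:safe} and \ref{thm:adapt} give priors that avoid it.

\begin{theorem}\label{thm:harm}
Let $\Pi$ be the hierarchical SGCP or QGCP. Let $\alpha,\eta>0$, let $1\le m=m_n\le n$, and put $N=n^{d/(2\alpha+d)}$.
\begin{enumerate}
\item[(a)] If $\lambda_0\in\mathcal C^\alpha$ is positive and $w\ge m$, then $\{\|\sqrt\lambda-\sqrt{\lambda_0}\|_2>n^\eta\sqrt{N/m}\}$ is negligible.
\item[(b)] There is a positive $\lambda_0\in\mathcal C^\alpha$, not depending on $\eta$ or $m$, such that under the filters \eqref{eq:half}
\[
\Big\{\|\sqrt\lambda-\sqrt{\lambda_0}\|_2\le n^{-\eta}\min\big(1,\sqrt{N/m}\big)\Big\}
\]
is negligible. If $m\le n^{-\eta}N$, then $\{\|\sqrt\lambda-\sqrt{\lambda_0}\|_2\le\epsilon_n\}$ is negligible for every $\epsilon_n\to0$, so the posterior is inconsistent.
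\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:safe}
Let $g$ be the Mat\'ern or dyadic process with parameter $\alpha$ in the range given above, and let $\psi$ be any of the three links. Let $\lambda_0\in\mathcal C^\alpha$ be positive, with $\|\lambda_0\|_\infty<\lambda^*$ in the sigmoidal case. There are $c,C>0$, depending only on $\lambda_0$ and the prior, such that
\begin{equation}\label{eq:safe}
\E_{\lambda_0}\Pi\Big(\sup_B|\lambda-\lambda_0|>\epsilon\Bigm| X\Big)\le Ch^{-C}\exp\Big(-c\,\epsilon^2\min\{w(B),h^{-2\alpha}\}\Big)
\end{equation}
for all $n$, all filters, all $\epsilon\in(0,1]$ and all cells $B=B_J(x)$, where $h=2^{-J}$.
\end{theorem}

\begin{theorem}\label{thm:adapt}
There is a prior, depending only on $d$, with the following property. For all $\alpha,\eta>0$, all positive $\lambda_0\in\mathcal C^\alpha$, all filters and all $\delta=\delta_n\in[1/n,1]$, the event
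\begin{equation}\label{eq:adapt}
\int_Sw\,\big(|\sqrt\lambda-\sqrt{\lambda_0}|-\delta\big)_+^2>n^\eta\delta^{-d/\alpha}
\end{equation}
is negligible. In particular, for $1\le m=m_n\le n$, the following event is negligible:
\[
\big\|(\sqrt\lambda-\sqrt{\lambda_0})\one_{\{w\ge m\}}\big\|_2>n^\eta m^{-\alpha/(2\alpha+d)}.
\]
\end{theorem}

The substance of Theorem \ref{thm:harm} is part (b). Part (a) follows from standard arguments and shows that (b) is sharp. Since
\[
\sqrt{N/m}=m^{-\alpha/(2\alpha+d)}\,(n/m)^{d/(4\alpha+2d)},
\]
any polynomial imbalance in exposure can cost a polynomial factor. Take a Lipschitz rate on the unit interval, for example. From $m$ complete realisations the posterior contracts at rate about $m^{-1/3}$. Adding $m^2$ realisations of the left half can slow this to $m^{-1/6}$, and adding $m^4$ can destroy consistency.

By contrast, the right side of \eqref{eq:safe} never increases when data are added. If $w\ge m$, take $h\asymp m^{-1/(2\alpha+d)}$ and cover $S$ by $O(h^{-d})$ cells. For each $M$ and all large $m$ this gives
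\[
\E_{\lambda_0}\Pi\Big(\|\lambda-\lambda_0\|_\infty>Mm^{-\alpha/(2\alpha+d)}\sqrt{\log m}\Bigm|X\Big)\le Cm^{C-cM^2},
\]
however large $n$ is.

The bound is also local. For a general exposure, let $r=\inf_j\max\{2^{-j\alpha},w(B_j(x))^{-1/2}\}$, and let $J$ be the smallest integer with $2^{-J\alpha}\le r$. As $r\to0$, \eqref{eq:safe} gives contraction at $x$ at rate $r\sqrt{\log(1/r)}$. With the Mat\'ern cells, no estimator improves on the order $r$ uniformly over a H\"older ball. Indeed $w(B_{J+1}(x))\le r^{-2}$, so adding a H\"older bump of height $cr$ on that cell moves $\lambda_0$ by a bounded amount in $H_w$, and Le Cam's two-point bound applies.

\subsection{Contraction under totally positive priors}

Theorem \ref{thm:safe} rests on a general inequality. A density $f$ on $\mathbb R^k$ is MTP$_2$ if $f(v\vee v')f(v\wedge v')\ge f(v)f(v')$ for all $v,v'$. We call a prior \emph{totally positive} if $\lambda=\psi(u)$, where $\psi$ is increasing on the range of $u$ and every finite-dimensional distribution of $u$ has an MTP$_2$ density. We also require three regularity properties: $\|\lambda\|_\infty$ has all moments, $\lambda(x)>0$ almost surely for each $x$, and $\max_{Q\in\mathcal D_j}\osc_Q\lambda\to0$ almost surely.

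\begin{theorem}\label{thm:general}
Let $\Pi$ be totally positive. Let $\mathcal U=\{\sup_B\lambda>t\}$ for a countable $B\subset S$, and let $\mathcal E\subset\{\lambda\ge\lambda_0\text{ on }S\}$ have positive prior mass. Then for every exposure and every test $\phi=\phi(X)\in[0,1]$,
\begin{equation}\label{eq:general}
\E_{\lambda_0}\Pi(\mathcal U\mid X)\le\sup_{\lambda\in\mathcal E}\E_\lambda\phi+\frac1{\Pi(\mathcal E)}\int_{\mathcal U}\E_\lambda(1-\phi)\,d\Pi(\lambda).
\end{equation}
The same holds for $\mathcal U=\{\inf_B\lambda<t\}$ and $\mathcal E\subset\{\lambda\le\lambda_0\text{ on }S\}$.
\end{theorem}

We prove this in Section \ref{sec:general}. The set $\mathcal E$ takes the place of a Kullback--Leibler neighbourhood. Its members need not be close to $\lambda_0$ away from $B$, so its mass need not shrink as data accumulate. The test is free to ignore any data that it does not need.

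\subsection{Proof of Theorem \ref{thm:harm}: Harm to the hierarchical models}

Throughout, $\kappa>0$ is a small rational number, $D\ge8d/\kappa$ is an integer, and
\[
L_-=N^{1/d}n^{-3\kappa},\qquad L_+=N^{1/d}n^{\kappa}.
\]

\subsubsection{Definition of Sieves}

Let $\Lambda(L)$ be the event that $\|\partial^jg\|_\infty\le nL^{|j|}$ for all multi-indices with $|j|\le D$ and, in the SGCP, that $\lambda^*\le n$. The following lemma is proved in Appendix \ref{app:sieve}.

\begin{lemma}\label{lem:sieve}
Let $\lambda_0\in\mathcal C^\alpha$ be positive and $L\in\{L_-,L_+\}$. For large $n$, the functions $\sqrt\lambda$ arising from $\Lambda(L)$ have a uniform $n^{-2}$-net of log-cardinality at most $L^dn^\kappa$. For any filters and any $\eta>0$, the events
\[
\{l\le L\}\setminus\Lambda(L),\qquad\{l>L_+\},\qquad\{H_w^2(\lambda,\lambda_0)>Nn^\eta\}
\]
are negligible.
\end{lemma}

Part (a) follows, because $H_w^2\ge m\|\sqrt\lambda-\sqrt{\lambda_0}\|_2^2$. From now on the filters are those in \eqref{eq:half}.

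\subsubsection{Selection of the Length Scale}

Let $S'=\{x\in S:x_1\ge3/4\}$. A rate that is rough on $A$ forces $l$ to be large, as we show in Appendix \ref{app:truth}.

\begin{lemma}\label{lem:truth}
There is a positive $\lambda_0\in\mathcal C^\alpha$, with $\lambda_0\ge4$ on $A$ and $\lambda_0=1$ on $S'$, such that $\{l\le L_-\}$ is negligible for every small rational $\kappa$ and every sequence $m$.
\end{lemma}

\subsubsection{Spread of the Posterior}

Fix this $\lambda_0$ and a closed cube $S''$ in the interior of $S'$. For $x\in S''$, let $O_x$ be the ball about $x$ of radius $r=n^\kappa/L_-$. For a constant $C_0$ to be chosen, define the event
\[
\mathcal F_x=\Big\{|\lambda(x)-1|+r^{-d}\int_{|y-x|\le2r}|\lambda(y)-1|\,dy\le C_0\epsilon\Big\}.
\]
The next lemma, proved in Appendix \ref{app:spread}, says that only the data in $O_x$ can make the posterior of $\lambda(x)$ concentrate.

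\begin{lemma}\label{lem:spread}
There are data-dependent events $\mathcal G$ with negligible complement such that, for large $n$, small $\epsilon$ and all $x\in S''$,
\[
\Pi(\mathcal G\cap\mathcal F_x\mid X)\le C\epsilon\sqrt{I_x},\qquad I_x=1+X(O_x)+mr^d,
\]
whenever $\epsilon\le n^{-7d\kappa}$ or $X(O_x)=0$.
\end{lemma}

\subsubsection{Concluding the Proof}

If $\|\sqrt\lambda-\sqrt{\lambda_0}\|_2\le\epsilon\le1$, then $\int_{S'}|\lambda-1|\le3\epsilon$. For $C_0$ large enough, Fubini's theorem and Markov's inequality show that $\mathcal F_x$ then holds on at least half of $S''$. Hence
\begin{equation}\label{eq:average}
\E_{\lambda_0}\Pi\big(\|\sqrt\lambda-\sqrt{\lambda_0}\|_2\le\epsilon\mid X\big)\le o(1)+2\sup_{x\in S''}\E_{\lambda_0}\Pi(\mathcal G\cap\mathcal F_x\mid X).
\end{equation}
Take $\kappa<\eta/(7d)$, and note that $\E_{\lambda_0}X(O_x)\le Cmr^d=Cn^{4d\kappa}m/N$.

For $\epsilon=n^{-\eta}\min(1,\sqrt{N/m})$, Lemma \ref{lem:spread} bounds \eqref{eq:average} by $o(1)+Cn^{2d\kappa-\eta}$, which tends to zero. If $m\le n^{-\eta}N$, then $mr^d\to0$, so $X(O_x)=0$ with probability tending to one. For $\epsilon=\epsilon_n$ the bound is then $o(1)+C\epsilon_n$. $\square$

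\subsection{Proof of Theorem \ref{thm:safe}: Local contraction under arbitrary filters}

Put $u=g$ for the sigmoidal and exponential links, and $u=|g|$ for the quadratic link. Write $\lambda_0=\psi(g_0)$ with $g_0\in\mathcal C^\alpha$, taking $g_0>0$ in the quadratic case. Fix $B=B_J(x)$ and put $a=g_0(x)$.

\subsubsection{Total Positivity Condition}

The properties of the prior that we need are verified in Appendix \ref{app:tp}.

\begin{lemma}\label{lem:tp}
The priors in Theorem \ref{thm:safe} are totally positive, and $\||f|\|_\HH\le\|f\|_\HH$ for $f\in\HH$. For all $x$, $j$ and $t>0$,
\begin{equation}\label{eq:osc}
\Pi\big(\osc_{B_j(x)}g>t2^{-j\alpha}\big)\le Ce^{-ct^2}.
\end{equation}
\end{lemma}

\subsubsection{One-sided Prior Mass Condition}

The prior probability of staying on one side of $g_0$, while nearly touching it on $B$, is only polynomially small. This is proved in Appendix \ref{app:mass}.

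\begin{lemma}\label{lem:mass}
There are events $\mathcal E^\pm$ with $\Pi(\mathcal E^\pm)\ge ch^C$ on which
\[
\pm(u-g_0)\ge0\ \text{ on }S,\qquad |u-a|\le Kh^\alpha\ \text{ on }B.
\]
The constants $c,C,K$ do not depend on $x$ or $J$.
\end{lemma}

\subsubsection{Concluding the Proof}

Choose $\epsilon_0>0$ so that the derivative of $\sqrt\psi$ is bounded below by a positive constant within $3\epsilon_0$ of the range of $g_0$. Suppose that $Kh^\alpha\le\epsilon\le\epsilon_0$, and let $\mathcal U^+=\{\sup_Bu>a+3\epsilon\}$. The supremum is unchanged if $B$ is replaced by a suitable countable subset.

Let $\phi$ be the likelihood ratio test, based on $X(B)$, between the Poisson means $\mu_1=w(B)\psi(a+\epsilon)$ and $\mu_2=w(B)\psi(a+2\epsilon)$. It is increasing in $X(B)$. Its error probability at any mean below $\mu_1$ or above $\mu_2$ is therefore at most
\[
e^{-(\sqrt{\mu_2}-\sqrt{\mu_1})^2/2}\le e^{-cw(B)\epsilon^2}.
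\]
On $\mathcal E^+$ the mean of $X(B)$ is at most $\mu_1$. On $\mathcal U^+$ it is at least $\mu_2$, unless $\osc_Bg>\epsilon$. Theorem \ref{thm:general} and \eqref{eq:osc} give
\[
\E_{\lambda_0}\Pi(\mathcal U^+\mid X)\le e^{-cw(B)\epsilon^2}+Ch^{-C}\big(e^{-cw(B)\epsilon^2}+e^{-c\epsilon^2h^{-2\alpha}}\big).
\]
Using $\mathcal E^-$, we obtain the same bound for $\mathcal U^-=\{\inf_Bu<a-3\epsilon\}$. Outside $\mathcal U^+\cup\mathcal U^-$ we have $\sup_B|\lambda-\lambda_0|\le C\epsilon$. If instead $\epsilon<Kh^\alpha$, the bound exceeds one once $C$ is large. Rescaling $\epsilon$ by a constant gives \eqref{eq:safe}. $\square$

\subsection{Proof of Theorem \ref{thm:adapt}: Adaptation under arbitrary filters}

We build $g=\log\lambda$ from a finite sequence of corrections. Each one pulls $g$ towards a simple function and leaves its finer detail intact. The prior charges less for earlier corrections once a finer one has followed them. This saving will offset any noise that those earlier corrections had fitted.

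\subsubsection{Definition of the Prior}

Enumerate by $s\ge1$ the H\"older balls with rational exponent and integer radius. For $i\ge1$, let $\mathcal P_{s,i}$ be a minimal uniform $3^{-i}$-net of ball $s$, and give its members length $\ell(p)=s+i+\log|\mathcal P_{s,i}|$. Let $\mathcal P$ be the disjoint union of these nets.

A \emph{letter} is a pair $(j,p)$ with \emph{scale} $j\ge1$ and $p\in\mathcal P$. Its length is $j+\ell(p)$. A \emph{word} $\theta$ is a finite, possibly empty, sequence of letters, and $|\theta|$ is the sum of their lengths. The sum of $e^{-j-\ell(p)}$ over letters is $(e-1)^{-3}<1/2$, so
\begin{equation}\label{eq:kraft}
\sum_\theta e^{-|\theta|}\le2.
\end{equation}

A word determines a function $g$ and approximations $F_0,F_1,\dots$ to it. All of these start at zero. The letter $(j,p)$ forms
\begin{equation}\label{eq:Delta}
\Delta=\operatorname{sign}(F_j-p)\,\big(|F_j-p|-2\cdot3^{-j}\big)_+
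\end{equation}
and makes the replacements
\[
g\leftarrow g-\Delta,\qquad F_i\leftarrow F_i-\Delta\quad(i\ge j),\qquad F_i\leftarrow p\quad(i<j).
\]
By induction, $\|g-F_i\|_\infty\le3^{-i}$ for all $i$. Indeed, the differences with $i\ge j$ do not change, and the new $g$ lies within $3^{-j}+2\cdot3^{-j}=3^{-(j-1)}$ of $p$.

Let $\theta^{(j)}$ be the suffix of $\theta$ that begins at its last letter of scale greater than $j$, or all of $\theta$ if there is no such letter. That letter resets $F_0,\dots,F_j$, and later letters update these functions without reference to the others. Hence
\begin{equation}\label{eq:suffix}
F_j(\theta)=F_j(\theta^{(j)}).
\end{equation}
Put $c_j(\theta)=|\theta^{(j)}|$. The prior sets $\lambda_\theta=e^{g}$ and $\Pi(\theta)\propto e^{-W(\theta)}$, where
\[
W(\theta)=2|\theta|+\sum_{i\ge1}i\,\big(c_i(\theta)-e^{\sqrt i}\big)_+ .
\]

\subsubsection{Remaining Mass Condition}

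By \eqref{eq:kraft}, the empty word has prior mass at least $1/2$, and $\Pi(|\theta|>n^2)\le2e^{-n^2}$. The likelihood ratio of the empty word to $\lambda_0$ is at least $e^{-CX(S)-n}$, and $\E_{\lambda_0}X(S)\le Cn$. With the first identity in \eqref{eq:affinity}, this shows that $\{|\theta|>n^2\}$ is negligible.

\subsubsection{Correcting a Word}

Since $\delta\ge1/n$ and $\eta$ is arbitrary, we may lower $\alpha$ slightly and assume that it is rational. Let $g_0=\log\lambda_0$. Fix $\kappa>0$ with $2\kappa d/\alpha<\eta$, and put
\[
q=\lceil\kappa\log_3n\rceil,\qquad k=\lceil\log_3(1/\delta)\rceil+q.
\]
Choose $p\in\mathcal P$ with $\|p-g_0\|_\infty\le3^{-k-q}$ and
\[
\bar\ell:=\ell(p)+k+q\le C\delta^{-d/\alpha}n^{2\kappa d/\alpha}.
\]

For large $n$, each word with $|\theta|\le n^2$ has a scale $j\in\{k+1,\dots,k+q\}$ at which
\begin{equation}\label{eq:pigeon}
2c_j(\theta)\le(j-1)c_{j-1}(\theta).
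\end{equation}
This is clear for the empty word. For any other word, failure at every such $j$ would give $|\theta|\ge(k/2)^q>n^2$. Take the first such $j$, and let $\theta'$ be $\theta$ followed by the letter $(j,p)$. The map $\theta\mapsto\theta'$ is injective.

We first compare the prior masses of $\theta$ and $\theta'$. No $c_i$ increases by more than $\bar\ell$, and the terms of $W$ with $i>C\log^2n$ vanish for both words. Moreover $c_{j-1}(\theta')\le\bar\ell$, whereas by \eqref{eq:pigeon} the term $i=j-1$ of $W(\theta)$ is at least $2c_j(\theta)-je^{\sqrt j}$. As $j\le C\log n$,
\begin{equation}\label{eq:energy}
W(\theta')-W(\theta)\le C\bar\ell\log^4n+je^{\sqrt j}-2c_j(\theta)\le\bar\ell\,n^{o(1)}-2c_j(\theta).
\end{equation}

We next compare their likelihoods. Let $\Delta$ be given by \eqref{eq:Delta}, and let $g'=g-\Delta$. Where $\Delta>0$, the new $F_j$ equals $p+2\cdot3^{-j}$, so $g'\ge p+3^{-j}\ge g_0$. In the same way $g'\le g_0$ where $\Delta<0$. Thus $(e^{g'}-\lambda_0)(e^\Delta-1)\ge0$ everywhere, and
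\begin{equation}\label{eq:ratio}
\frac{\mathcal L(\lambda_\theta)}{\mathcal L(\lambda_{\theta'})}
=\exp\Big(\int\Delta\,dX-\int we^{g'}(e^\Delta-1)\Big)
\le\frac{\mathcal L(\lambda_0e^\Delta)}{\mathcal L(\lambda_0)}.
\end{equation}
Put $T(\theta)=H_w^2(\lambda_0e^\Delta,\lambda_0)$. By \eqref{eq:suffix}, $\Delta$ depends on $\theta$ only through $j$ and $\theta^{(j)}$. Apply Markov's inequality to the second identity in \eqref{eq:affinity}, and sum over these pairs using \eqref{eq:kraft}. With probability at least $1-2q/n$, simultaneously for all $\theta$ with $|\theta|\le n^2$,
\begin{equation}\label{eq:noise}
\frac{\mathcal L(\lambda_0e^\Delta)}{\mathcal L(\lambda_0)}\le\exp\big(-T(\theta)+2c_j(\theta)+2\log n\big).
\end{equation}

\subsubsection{Concluding the Proof}

When we combine \eqref{eq:energy}, \eqref{eq:ratio} and \eqref{eq:noise}, the terms $2c_j(\theta)$ cancel. Uniformly over these words,
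\[
\Pi(\theta\mid X)\le\Pi(\theta'\mid X)\exp\big(-T(\theta)+\bar\ell\,n^{o(1)}\big).
\]
By injectivity, the masses $\Pi(\theta'\mid X)$ sum to at most one. Since $2\kappa d/\alpha<\eta$, the words with $T(\theta)>n^\eta\delta^{-d/\alpha}/2$ form a negligible set.

Finally, $\|g'-g_0\|_\infty\le4\cdot3^{-j}\le2\delta n^{-\kappa}$. For large $n$ it follows that
\[
|\sqrt{\lambda_\theta}-\sqrt{\lambda_0}|\le\sqrt{2\lambda_0}\,|e^{\Delta/2}-1|+\delta,
\]
so the integral in \eqref{eq:adapt} is at most $2T(\theta)$. This proves the first claim. The second follows on taking $\delta=m^{-\alpha/(2\alpha+d)}$, for which $\delta^{-d/\alpha}/m=\delta^2$. $\square$

\subsection{Proof of Theorem \ref{thm:general}: Comparison with a random rate}\label{sec:general}

Fix a finite configuration $X$ and a point $y$, and suppose first that $B$ is finite. In the likelihood, replace $\int w\lambda$ by $\sum_{Q\in\mathcal D_j}w(Q)\lambda(x_Q)$, where $x_Q\in Q$. Only finitely many values of $u$ are now involved. Their posterior density is an MTP$_2$ density multiplied by functions of single coordinates, so it is again MTP$_2$.

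Increasing functions are non-negatively correlated under an MTP$_2$ density \citep{KR80}. Therefore
\[
\E[\one_{\mathcal U}\lambda(y)\mid X]\ge\Pi(\mathcal U\mid X)\,\E[\lambda(y)\mid X].
\]
By dominated convergence, this persists as $j\to\infty$ and then as $B$ increases to a countable set. Adding a point at $y$ multiplies the likelihood by $\lambda(y)$, so the inequality says that
\[
\Pi(\mathcal U\mid X+\delta_y)\ge\Pi(\mathcal U\mid X).
\]

If $\lambda\ge\lambda_0$, data with rate $w\lambda$ can be generated by adding points to data with rate $w\lambda_0$. For every $\lambda\in\mathcal E$ we thus have
\[
\E_{\lambda_0}\Pi(\mathcal U\mid X)\le\E_\lambda\Pi(\mathcal U\mid X)\le\E_\lambda\phi+\E_\lambda\big[(1-\phi)\Pi(\mathcal U\mid X)\big].
\]
Average this over $\Pi(\cdot\mid\mathcal E)$, and extend the integral of the last term from $\mathcal E$ to the whole space. Bayes' rule gives
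\[
\int\E_\lambda\big[(1-\phi)\Pi(\mathcal U\mid X)\big]\,d\Pi(\lambda)=\int_{\mathcal U}\E_\lambda(1-\phi)\,d\Pi(\lambda),
\]
which proves \eqref{eq:general}. For the decreasing event $\{\inf_B\lambda<t\}$, removing points cannot lower the posterior mass, and the same argument applies with $\lambda\le\lambda_0$. $\square$

\section{Conclusion}\label{sec:conc}

Correctly modelled extra observations can make the hierarchical SGCP and QGCP inconsistent. The threshold is a minimum exposure of order $n^{d/(2\alpha+d)}$, and a guarantee in a filter-weighted distance does not reveal the failure. The harm can be avoided without discarding data or tailoring the prior to the filters. Totally positive GCPs avoid it with any of the three links, and a suitable discrete prior avoids it, up to $n^{o(1)}$, while adapting to every smoothness.

The two remedies have different limits. Theorem \ref{thm:safe} is local and free of $n$, but requires a prior matched to a smoothness $\alpha\le1$, with discontinuous paths when $d\ge2$ or $\alpha>1/2$. Theorem \ref{thm:adapt} covers every $\alpha$, but its prior is not Gaussian and is not intended for computation. We do not know whether an adaptive prior can satisfy a bound that is entirely free of $n$. Our arguments also require filters fixed in advance, and do not cover filters chosen in response to earlier data.

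\appendix

\section{Proof of Lemma \ref{lem:sieve}}\label{app:sieve}

Cover $g$, and in the SGCP also $\sqrt{\lambda^*}$, to within $n^{-3}$. Since $|\cdot|$ and $\sqrt\sigma$ are 1-Lipschitz, this covers $\sqrt\lambda$ to within $n^{-2}$. The log-cardinality is at most $C(n^4L^D)^{d/D}+C\log n\le L^dn^\kappa$.

For $g_0\in\mathcal C^\alpha$, Theorem 3.1 of \citet{vdVvZ} gives $\Pi(\|g-g_0\|_\infty\le\epsilon_n)\ge e^{-n\epsilon_n^2}$ for large $n$, where $n\epsilon_n^2=N(\log n)^{O(1)}$. For the QGCP, take $g_0=\sqrt{\lambda_0}$. For the SGCP, take $g_0=\sigma^{-1}(\lambda_0/(2\|\lambda_0\|_\infty))$, and restrict $\lambda^*$ to within $\epsilon_n$ of $2\|\lambda_0\|_\infty$. On the resulting set $\|\lambda-\lambda_0\|_\infty\le C\epsilon_n$. As $w\le n$, the log-likelihood ratio there has mean and variance $O(n\epsilon_n^2)$. By the inequalities of Jensen and Chebyshev,
\begin{equation}\label{eq:evidence}
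\int\frac{\mathcal L(\lambda)}{\mathcal L(\lambda_0)}\,d\Pi\ge\exp\big(-Nn^{o(1)}\big)
\end{equation}
with probability tending to one. Any event of prior mass at most $C\exp(-cNn^{c})$ is therefore negligible.

This applies to $\{l>L_+\}$, by the tail of the Gamma distribution. Next, write $g(x)=G(lx)$ for a fixed smooth stationary field $G$. Apply Borell's inequality to the derivatives of $G$ on $O(L^d)$ unit cubes, and use the Gamma tail of $\lambda^*$. This gives $\Pi(\{l\le L\}\setminus\Lambda(L))\le Ce^{-cn}$, so that event is also negligible.

For each $f$ in the net for $\Lambda(L_+)$, put $\bar\lambda=(f+n^{-2})^2$. Let $\lambda$ arise from $\Lambda(L_+)$ and satisfy $\|\sqrt\lambda-f\|_\infty\le n^{-2}$. Then $\lambda\le\bar\lambda$ and $H_w(\lambda,\bar\lambda)\le1$. Since $\sqrt\lambda\le n$, we also have $\int w(\bar\lambda-\lambda)\le C$, and so $\mathcal L(\lambda)\le C\mathcal L(\bar\lambda)$. By \eqref{eq:affinity},
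\[
\E_{\lambda_0}\sup_{\Lambda(L_+),\,H_w>t}\sqrt{\frac{\mathcal L(\lambda)}{\mathcal L(\lambda_0)}}\le C\exp\big(Nn^{(d+1)\kappa}-(t-1)^2/2\big).
\]
Take $t^2=Nn^\eta$. The event $\{H_w>t\}$ does not involve $\kappa$, so we may choose $\kappa<\eta/(d+1)$ here. Markov's inequality and \eqref{eq:evidence} then show that it is negligible. $\square$

\section{Proof of Lemma \ref{lem:truth}}\label{app:truth}

Let $f_*:S\to[1,3]$ be smooth, equal to $3$ on $A$ and to $1$ on $S'$. Let $\omega_{jz}=2^{jd/2}\omega(2^j\cdot-z)$ be orthonormal, compactly supported wavelets of regularity greater than $\alpha$. Let $Z_j$ index those supported in $A$, so that $|Z_j|\asymp2^{jd}$ for large $j$. With independent uniform signs $s_{jz}$, set
\[
\sqrt{\lambda_0}=f_*+c_0\sum_{j\ge1}j^{-2}2^{-j(\alpha+d/2)}\sum_{z\in Z_j}s_{jz}\omega_{jz}.
\]
Level $j$ has $\mathcal C^\alpha$ norm $O(j^{-2})$. For small $c_0$, every choice of signs therefore gives a positive $\lambda_0\in\mathcal C^\alpha$ with the required values on $A$ and $S'$.

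Fix a function $f$. By Hoeffding's inequality, except with probability $e^{-|Z_j|/8}$, at least a quarter of the $z\in Z_j$ satisfy $s_{jz}\langle f-f_*,\omega_{jz}\rangle\le0$. Bessel's inequality then gives
\begin{equation}\label{eq:far}
\|f-\sqrt{\lambda_0}\|_{L^2(A)}\ge cj^{-2}2^{-j\alpha}.
\end{equation}
Choose $2^j\asymp N^{1/d}n^{-\kappa}$. The net for $\Lambda(L_-)$ has log-cardinality at most $Nn^{\kappa-3d\kappa}=o(|Z_j|)$. By the Borel--Cantelli lemma, almost surely \eqref{eq:far} holds throughout this net for all large $n$. Fix signs for which this is true for every small rational $\kappa$.

Since $w=n$ on $A$, every $\lambda$ arising from $\Lambda(L_-)$ satisfies
\[
H_w^2(\lambda,\lambda_0)\ge cnj^{-4}2^{-2j\alpha}>Nn^{\alpha\kappa}
\]
for large $n$. By Lemma \ref{lem:sieve}, $\Lambda(L_-)$ is negligible, and hence so is $\{l\le L_-\}$. $\square$

\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}

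For $x\in S$, put $k_x(y)=e^{-l^2|y-x|^2}$. Under the prior, $\xi=g(x)$ is standard normal and independent of $(l,\lambda^*,g-\xi k_x)$. Let $\pi_x$ be the posterior density of $\xi$ given these variables. It is proportional to $e^{-\xi^2/2}$ times the likelihood.

\paragraph{The event $\mathcal G$.}
We require $X(S)\le n^2$, $L_-\le l\le L_+$ and $\Lambda(L_+)$. These fail only on negligible events, by Markov's inequality and Lemmas \ref{lem:sieve} and \ref{lem:truth}. In the SGCP we also require $\lambda^*\ge3$. Failure of this is negligible, because it forces $H_w^2\ge cn$.

In the QGCP we instead require $|g(y)|\ge n^{-4}$ for all $y\in X$. Here $\pi_y(\xi)$ is proportional to $P(\xi)^2e^{-\tau(\xi-\mu)^2/2}$, where $P$ is a polynomial of degree at most $X(S)$ and $\tau=1+2\int wk_y^2\le1+2n$. Expand $P(\xi)e^{-\tau(\xi-\mu)^2/4}$ in rescaled Hermite functions. The orthonormal Hermite functions are uniformly bounded, so the Cauchy--Schwarz inequality gives $\|\pi_y\|_\infty\le C\sqrt\tau\,(X(S)+1)$. The requirement thus fails with posterior probability at most $Cn^{-7/2}(X(S)+1)^2$, whose expectation tends to zero.

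\paragraph{A bound on second differences.}
We claim that on $\mathcal G\cap\mathcal F_x$, for $|t|\le1/4$,
\begin{equation}\label{eq:second}
\log\pi_x(\xi+t)+\log\pi_x(\xi-t)-2\log\pi_x(\xi)\ge-CI_xt^2.
\end{equation}
The prior contributes $-t^2$. For the likelihood, note that $w=m$ on $O_x$ and that $k_x\le e^{-n^{2\kappa}}$ outside $O_x$.

In the SGCP we use $|(\log\sigma)''|\le1$ and $|\sigma''(s+v)|\le e^{|v|}\sigma(s)$. The likelihood contributes at least
\[
-t^2\sum_{y\in X}k_x(y)^2-2t^2\int w\lambda k_x^2 .
\]
This is at least $-CI_xt^2$, because $\int_{O_x}\lambda\le Cr^d$ on $\mathcal F_x$ and $w\lambda\le n^2$ everywhere.

In the QGCP the likelihood contributes
\[
2\sum_{y\in X}\log\Big|1-\frac{t^2k_x(y)^2}{g(y)^2}\Big|-2t^2\int wk_x^2 .
\]
The integral is at most $C(1+mr^d)$. Points outside $O_x$ contribute $o(t^2)$ in total, since $|g(y)|\ge n^{-4}$ there. This proves \eqref{eq:second} if $X(O_x)=0$.

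Otherwise $\epsilon\le n^{-7d\kappa}$, and it suffices to show that $|g|\ge1/2$ on $O_x$. Let $y\in O_x$ and $\rho=n^{-\kappa}/L_+$. The derivatives of $\lambda=g^2$ of order $D$ are bounded by $Cn^2L_+^D$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $D$ give
\[
|\lambda(y)-1|\le C\rho^{-d}\int_{|v-y|\le\rho}|\lambda(v)-1|\,dv+Cn^2(\rho L_+)^D\le C\epsilon n^{6d\kappa}+Cn^{2-\kappa D}.
\]
The right side tends to zero, which completes the proof of \eqref{eq:second}.

\paragraph{The bound on posterior mass.}
By \eqref{eq:second} and the inequality of arithmetic and geometric means, $\pi_x(\xi+t)+\pi_x(\xi-t)\ge c\,\pi_x(\xi)$ for $0\le t\le1/(4\sqrt{I_x})$. Integrating over $t$ shows that $\pi_x(\xi)\le C\sqrt{I_x}$ on $\mathcal G\cap\mathcal F_x$. The values of $\xi$ with $|\psi(\xi)-1|\le C_0\epsilon$ have Lebesgue measure at most $C\epsilon$. In the SGCP this uses $\psi'=\psi(1-\psi/\lambda^*)$ and $\lambda^*\ge3$. Multiplying the two bounds, and averaging over the conditioning variables, proves the lemma. $\square$

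\section{Proof of Lemma \ref{lem:tp}}\label{app:tp}

For the Mat\'ern process, $\HH$ consists of restrictions of functions on $\mathbb R$ whose squared norm is $c\int(1+\xi^2)^s|\hat f|^2$, with $s=\alpha+1/2\le1$. If $s=1$, this is a multiple of $\int(f^2+f'^2)$. If $s<1$, then $(1+t)^s-1$ is a Bernstein function, so $(1+\xi^2)^s=1+\int(1-\cos\xi y)\,\nu(dy)$ for a positive measure $\nu$. The squared norm is then a multiple of
\[
\int f^2+\frac12\iint\big(f(x+y)-f(x)\big)^2\,\nu(dy)\,dx .
\]
For the dyadic process, write $Q^+$ for the parent of $Q$. Then
\[
\|f\|_\HH^2=\min\Big\{a_S^2+\sum_{j\ge1}4^{j\alpha}\sum_{Q\in\mathcal D_j}(a_Q-a_{Q^+})^2:\ a_{B_j(x)}\to f(x)\text{ for all }x\Big\}.
\]
None of these expressions increases when we take absolute values. Hence $\||f|\|_\HH\le\|f\|_\HH$, which is the classical Beurling--Deny criterion.

Let $\Sigma$ be the covariance matrix of $g$ at distinct points $x_1,\dots,x_k$. Functions in $\HH$ can take arbitrary values at these points, so $\Sigma$ is invertible and
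\[
v^\top\Sigma^{-1}v=\min\{\|f\|_\HH^2:f(x_i)=v_i\text{ for all }i\}.
\]
Comparing $v=e_i-e_j$ with $|v|=e_i+e_j$ gives $(\Sigma^{-1})_{ij}\le0$ for $i\ne j$. The density of $(g(x_i))_i$ is therefore MTP$_2$. By \citet{KR81}, the absolute values of a centred Gaussian vector with such a precision matrix also have an MTP$_2$ density. This covers the quadratic link.

For the Mat\'ern process, $\E(g(x)-g(y))^2\le C|x-y|^{2\alpha}$, and Dudley's bound gives $\E\osc_{B_j(x)}g\le C2^{-j\alpha}$. For the dyadic process, this expectation is at most $C\sum_{i>j}2^{-i\alpha}\sqrt{i-j}\le C2^{-j\alpha}$. In both cases increments within the cell have variance at most $C4^{-j\alpha}$, so Borell's inequality gives \eqref{eq:osc}. The regularity properties in the definition of total positivity follow from \eqref{eq:osc} and the Borel--Cantelli lemma. $\square$

\section{Proof of Lemma \ref{lem:mass}}\label{app:mass}

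Write $B_j=B_j(x)$. We choose $\varphi_j\in\HH$ with $\one_{B_{j+1}}\le\varphi_j\le\one_{B_j}$ on $S$, and put
\[
V=h^\alpha+\sum_{0\le j<J}2^{-j\alpha}(1-\varphi_j).
\]
Then $V=h^\alpha$ on $B$, and $V\ge2^{-(j+1)\alpha}$ on $B_j\setminus B_{j+1}$ for $j<J$.

The choice can be made so that $\|V\|_\HH^2\le C(J+1)$. Constants belong to $\HH$, so it is enough to bound the norm of $\sum_{j<J}2^{-j\alpha}\varphi_j$. For the dyadic process we take $\varphi_j=\one_{B_j}$, and the squared norm is at most $J$. For the Mat\'ern process we take $\varphi_j=\varphi(2^j(\cdot-x))$, where $\varphi$ is smooth and $\one_{[-1/2,1/2]}\le\varphi\le\one_{[-1,1]}$. The Fourier transform of the sum is bounded by
\[
\sum_{j<J}2^{-j(\alpha+1)}|\hat\varphi(2^{-j}\xi)|\le C(1+|\xi|)^{-\alpha-1}\min(1,2^J/|\xi|).
\]
Its square has integral $O(J+1)$ against $(1+\xi^2)^{\alpha+1/2}$, as required.

By \eqref{eq:osc}, there is a $K_0$ such that each event $\{\osc_{B_j}g\le K_02^{-j\alpha}\}$ has probability at least $1/2$. Consider the symmetric convex set
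\[
\mathcal K=\big\{f:\ |f(x)|\le h^\alpha,\ \ \osc_{B_j}f\le K_02^{-j\alpha}\text{ for }0\le j\le J\big\}.
\]
Symmetric convex sets are non-negatively correlated under a centred Gaussian measure \citep{Royen}, so $\Pi(g\in\mathcal K)\ge ch^\alpha2^{-J-1}$. The lower bounds on $V$ give a constant $K_1$ such that $|g_0-a|\le K_1V$, and $|f|\le K_1V$ for every $f\in\mathcal K$.

Let $f^\pm=a\pm2K_1V$ and $\mathcal E^\pm=\{g\in f^\pm+\mathcal K\}$. On $\mathcal E^\pm$ we have $\pm(g-g_0)\ge0$ on $S$, and $|g-a|\le3K_1h^\alpha$ on $B$. The Cameron--Martin inequality for symmetric sets gives
\[
\Pi(\mathcal E^\pm)\ge e^{-\|f^\pm\|_\HH^2/2}\,\Pi(g\in\mathcal K)\ge e^{-C(J+1)}\ge ch^C.
\]
This proves the lemma except for $\mathcal E^-$ under the quadratic link, where $g\le g_0$ does not imply $|g|\le g_0$.

In that case let $b=\min g_0>0$. Intersect $\mathcal K$ with $\{\|f\|_\infty\le b/2\}$, which by the correlation inequality costs only a constant factor. Replace $f^-$ by $\max(a-2K_1V,\,b/2)$, whose squared norm is $O(J+1)$ by Lemma \ref{lem:tp}. On the new event $\mathcal E^-$ we have
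\[
0\le g\le\max(a-K_1V,\,b)\le g_0\ \text{ on }S,\qquad |g-a|\le3K_1h^\alpha\ \text{ on }B.
\]
Thus $u=g$ on this event, and the lemma follows. $\square$

\end{document}
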